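\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How many refits does conformal out-of-distribution testing need?\\ Minimax limits for transductive cross-validation+}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transductive cross-validation+ (TCV+) of Liang, Sesia and Sun gives valid conformal p-values, but it retrains $K-1$ models on every test point. This paper determines how much of that cost can be avoided by any distribution-free test that uses its learning algorithm as a black box. There are $N=Kh$ observations, counting the test point, with $h\ge2$. We assume only that the algorithm, when trained on all but at most $h$ of them, separates an outlier from the hold-out inliers at a fixed unknown cutoff, except with probability $\eps\le1/4$. Then TCV+ has power at least $1-\eps$ at level $1/N$. We prove that a level-$\alpha$ test making $q$ fits with the test point, and any number without it, has worst-case power at most $\alpha h(\sqrt q+2/\sqrt\eps)^2$. The leading constant is sharp: at level $1/N$, as $\eps\to0$ and $\eps K\to\infty$, a fraction $x$ of the refits of TCV+ yields minimax power tending to $x$. If instead $\eps K\to0$, no refits are needed asymptotically. We also find, up to universal constants, the smallest level at which power $1/2$ can be guaranteed, with the cutoff unknown or known. For classification with $C$ labels, fixed $\eps$ and large $K$, matching TCV+ at level $1/N$ takes order $CK$ refits in the worst case.
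\end{abstract}

\section{Introduction}

\subsection{Cross-validation for conformal out-of-distribution testing}

Conformal inference turns any learning algorithm into a test of whether a new observation comes from the same distribution as $n$ reference inliers \cite{vovk2005,bates2023}. Its simplest version holds out $h-1$ inliers, trains on the others, and ranks the test point among the hold-out data. This creates a conflict. The algorithm may need nearly all the data, so $h$ should be small, but the p-value cannot fall below $1/h$. Small p-values matter when outliers are rare. For example, the Benjamini--Hochberg procedure \cite{bh1995} at level $0.1$ can make a single discovery among $m$ test points only if its p-value is at most $0.1/m$.

Cross-validation aims to resolve this conflict by using every inlier for calibration. Its \emph{inductive} versions, such as cross-conformal prediction, jackknife+ and CV+ \cite{vovk2015,barber2021}, train all models before the test point arrives, and they need a conservative correction to be valid. Liang, Sesia and Sun \cite{liang2022} removed the correction with \emph{transductive cross-validation+} (TCV+). It divides all $N=n+1$ points into $K$ folds of size $h$, so the test point is used to train $K-1$ of the models. The p-value is valid and can be as small as $1/N$. The drawback, which those authors point out, is that $K-1$ models must be trained again for each test point.

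\subsection{Must the test point be used for training?}

Call a fit a \emph{refit} if its training set contains the test point. There are two reasons to hope that most refits are unnecessary. First, the familiar price of avoiding them is only a factor of two in the level \cite{barber2021}. Second, unlimited off-line computation might reveal which few refits are worth doing.

This paper shows that both hopes fail in the worst case. We consider algorithms that work on training sets of size at least $N-h$, in the sense that each such fit misses the outlier with probability at most $\eps$. Nothing is assumed about smaller training sets. Table~\ref{tab:summary} gives the smallest level at which the best black-box test can guarantee power $1/2$.

\begin{table}[htb]
\centering
\begin{tabular}{ll}
\toprule
Resources, besides unlimited off-line fits & Smallest level, up to universal constants\\
\midrule
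No refits & $1/N+\eps/h$\\
$q$ refits & $1/N+1/\{h(q+1/\eps)\}$\\
$q$ refits and a known score cutoff & $1/N+\eps/\{h(q+1)\}$\\
$K-1$ refits, as in TCV+ & $1/N$\\
\bottomrule
\end{tabular}
\caption{Minimax detection levels for one test point under Assumption~\ref{ass:accuracy}, with $N=Kh$, $h\ge2$, $\eps\le1/4$ and no false alarms. Theorems~\ref{thm:rate} and~\ref{thm:known} also allow false alarms.}
\label{tab:summary}
\end{table}

For fixed $\eps$, no inductive method improves on data splitting by more than a constant factor. The worst-case price of avoiding refits is therefore of order $K$, rather than two. Further, when the cutoff is unknown, $\eps\to0$ and $\eps K\to\infty$, matching the power of TCV+ at level $1/N$ takes $(1-o(1))K$ refits. In that regime even the leading constant in its cost cannot be improved.

\subsection{Outline of this paper}

Section~\ref{sec:limits} defines the problem, reviews TCV+ and states the main impossibility result. Section~\ref{sec:minimax} constructs a test without refits and derives the minimax rate and the sharp constant. Section~\ref{sec:extensions} treats known cutoffs, labeled outliers and prediction sets. Section~\ref{sec:discussion} discusses the scope of these results. All proofs are in Appendix~\ref{app:proofs}.

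\subsection{Related work}

The closest negative results concern particular methods. Barber et al.\ \cite{barber2021} show that the factor of two is sharp for jackknife+. Bian and Barber \cite{bian2023} show that jackknife+ and full conformal prediction lack distribution-free training-conditional guarantees. The tournament correction of \cite{bhattacharyya2026} extends the $1-2\alpha$ guarantee to a broad family of approximations of full conformal prediction. These works leave open what a different method with the same access to the algorithm could achieve. Impossibility and optimality results that range over all valid methods are studied through hypothesis testing in \cite{tibshirani2026}. Our question adds a constraint on how often the test point enters training.

Our model of access is adapted from the black-box tests of Kim and Barber \cite{kim2023} and Luo and Barber \cite{luo2024}. The latter bound the power of tests for algorithmic stability in terms of the total training budget and the available data. We test a different hypothesis, and we charge nothing for fits that omit the test point. To our knowledge, the resulting trade-off has not been determined before. Our examples resemble Talagrand's random monotone functions \cite{talagrand1996}, for which many inputs have many pivotal coordinates.

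The procedures that match our bounds build on known ideas. These are the tournament argument of \cite{barber2021}, the use of a random number of resampled fits in \cite{kim2020}, and the fact that bagging makes few training points influential \cite{soloff2024}. Finally, refits can be saved outside our model by exploiting a specific algorithm \cite{lei2019}, by assuming a known stability bound \cite{ndiaye2022}, or by sharing fits across a batch of test points \cite{lee2025,bai2024}.

\section{Testing with a limited number of refits}\label{sec:limits}

\subsection{Black-box tests and accurate algorithms}

Let $X_1,\dots,X_n$ be labeled inliers and let $X_N$ be the test point. Throughout, $N=n+1=Kh$ for integers $K,h\ge2$. The data take values in $[0,1]$; by Borel isomorphism, $\mathbb R^d$ would give the same results. An algorithm $\mathcal A$ measurably maps an unordered training sample to a real-valued score function, with small scores indicating outliers. For $T\subseteq[N]$, write $\hat s_T$ for the function trained on $(X_i)_{i\in T}$, and set $\hat s_{-H}=\hat s_{[N]\setminus H}$.

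A \emph{$q$-refit test} sees the data and a random seed. It adaptively queries sets $T\subseteq[N]$, each time receiving $\hat s_T(X_1),\dots,\hat s_T(X_N)$, and then decides whether to reject. It has no other access to $\mathcal A$. Whatever the data and the answers, at most $q$ queried sets may contain $N$. The test is \emph{valid at level $\alpha$} if, for every algorithm, it rejects with probability at most $\alpha$ whenever $X_1,\dots,X_N$ are i.i.d.

Data splitting, jackknife+ and CV+ use no refits, and full conformal inference with in-sample scores uses one. Our impossibility results require validity only for i.i.d.\ data. The tests we construct are valid for all exchangeable data.

Power is evaluated when $X_1,\dots,X_n\sim P$ and $X_N\sim Q$ are independent. Say that a fit \emph{flags} a point if it gives that point a score of at most $\tau$.

\begin{assumption}\label{ass:accuracy}
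There is a cutoff $\tau\in\mathbb R$ such that, for every $H\subseteq[N]$ with $1\le|H|\le h$,
\begin{align*}
\P{\hat s_{-H}(X_j)\le\tau}&\le\delta\quad\text{for all } j\in H\setminus\{N\},\\
\P{\hat s_{-H}(X_N)>\tau}&\le\eps\quad\text{if } N\in H.
\end{align*}
\end{assumption}

Thus $\delta\in[0,1]$ bounds the false alarm rate and $\eps$ bounds the miss rate. We always take $\eps\in(0,1/4]$. The test may know $h$, $\eps$ and $\delta$, but until Section~\ref{sec:known} it does not know $\tau$. Define the minimax power and the detection level by
\[
\beta_q(\alpha)=\sup_{\text{tests}}\ \inf_{(\mathcal A,P,Q)}\P{\text{reject}},
\qquad
\alpha_q=\inf\{\alpha\in(0,1]:\beta_q(\alpha)\ge1/2\}.
\]
The supremum is over $q$-refit tests valid at level $\alpha$, and the infimum is over triples satisfying Assumption~\ref{ass:accuracy}.

\subsection{Review of transductive cross-validation+}

We describe TCV+ with a variable number $k\le K$ of folds. Fix disjoint sets $H_1,\dots,H_k\subseteq[N]$ of size $h$, with $N\in H_1$. Let $I$ be their union, and put $v_j=\hat s_{-H_l}(X_j)$ for $j\in H_l$. With an independent $U$ uniform on $[0,1]$, define
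\begin{equation}\label{eq:tcv}
\hat u^{(k)}=\frac{U+|\{j\in I\setminus\{N\}:v_j\le v_N\}|}{kh}.
\end{equation}
This takes $k-1$ refits. The case $k=1$ is data splitting. The case $k=K$, with $U$ replaced by $1$, is the TCV+ p-value of \cite{liang2022} without outlier weighting. If $\delta=0$, that p-value equals $1/N$ with probability at least $1-\eps$.

\begin{proposition}\label{prop:tcv}
If the data are exchangeable, then $\P{\hat u^{(k)}\le\alpha}\le\alpha$. Under Assumption~\ref{ass:accuracy}, the power at level $\alpha$ is at least $1-\eps-\{\delta+1/(kh)\}/\alpha$. If $\delta=0$, it is also at least $(1-\eps)\min\{1,\alpha kh\}$.
\end{proposition}

Each refit therefore supplies $h$ further calibration points. The next result limits what any other use of the same budget can supply.

\subsection{A limit on the power of every valid test}

\begin{theorem}\label{thm:main}
For all $\alpha\in(0,1]$, $\eps\in(0,1/4]$, $\delta\in[0,1]$ and integers $q\ge0$, the minimax power under Assumption~\ref{ass:accuracy} satisfies
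\[
\beta_q(\alpha)\le\alpha h\left(\sqrt q+\frac{2}{\sqrt\eps}\right)^2 .
\]
\end{theorem}

For instance, take $K=1000$, $\eps=0.1$, $\delta=0$ and $\alpha=1/N$. Then TCV+ has power at least $0.9$. Every valid inductive test has worst-case power at most $0.04$, even if it trains on all $2^n$ subsets of the inliers.

The example behind Theorem~\ref{thm:main} is a detector of unseen features. Each observation encodes a sparse vector $v\in\{0,1\}^M$. A coordinate is \emph{missing} from a training set if it is zero in all of its vectors. Let $m(T)$ be the largest missing coordinate, and set
\begin{equation}\label{eq:hard}
\hat s_T(v)=
\begin{cases}
2m(T)-v_{m(T)}, & \text{if $|T|\ge N-h$ and some coordinate is missing},\\
2M+1, & \text{otherwise}.
\end{cases}
\end{equation}
An outlier has a feature $a$ that inliers never have, and it is detected unless a larger coordinate happens to be missing.

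Under the null hypothesis, an inlier may be the only holder of feature $a$ by chance. If that inlier is the test point, it looks exactly like an outlier in every off-line fit. Its rejection would be discredited by finding other inliers that are sole holders of smaller features. But these are invisible while the test point is held out, because then $m(T)\ge a$. Only a refit can expose them, and each informative refit holds out at most $h$ points.

\section{Minimax detection levels}\label{sec:minimax}

\subsection{Conformal p-values without refits}

The term $1/\eps$ in Theorem~\ref{thm:main} reflects a real advantage of cross-validation over splitting. To realize it, we apply jackknife+ to medians over random hold-out sets.

Let $\lambda=16\log N$. Give the subsets $H\subseteq[N]$ of size $h$ independent Poisson weights $w_H$ with mean $\lambda/\binom{N-2}{h-2}$. For $i\ne j$, define the median score of $X_i$ when $X_j$ is also held out:
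\begin{equation}\label{eq:median}
t_{ij}=\inf\Big\{t:\sum_{H\ni i,j}w_H\,\mathbf 1[\hat s_{-H}(X_i)\le t]>\frac12\sum_{H\ni i,j}w_H\Big\},
\end{equation}
with $\inf\emptyset=+\infty$. Computing $t_{Nj}$ and $t_{jN}$ involves only sets $H$ that contain $N$.

\begin{algorithm}[H]
\caption{Jackknife+ p-value with median aggregation}\label{alg:median}
\begin{algorithmic}[1]
\State \textbf{Input}: inliers $X_1,\dots,X_n$, test point $X_N$, algorithm $\mathcal A$, hold-out size $h$.
\State Draw the weights, and train $\hat s_{-H}$ for each $H\ni N$ with $w_H>0$.
\State Compute $t_{Nj}$ and $t_{jN}$ by \eqref{eq:median}, for all $j\in[n]$.
\State \textbf{Output}: $\hat u=\big(1+2\,|\{j\in[n]:t_{jN}\le t_{Nj}\}|\big)/N$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:median}
Algorithm~\ref{alg:median} uses no refits and at most $32K\log N$ fits in expectation. If the data are exchangeable, then $\P{\hat u\le\alpha}\le\alpha$. Under Assumption~\ref{ass:accuracy},
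\[
\P{\hat u\le\alpha}\ge1-32\eps-\frac{4\delta+2/N+128\eps/h}{\alpha}.
\]
If also $\delta=0$, then $\P{\hat u=1/N}\ge1-32\eps-64\eps K-1/N$.
\end{proposition}

\subsection{The minimax rate and the sharp constant}

Write $a\asymp b$ if $a/b$ is bounded above and below by positive universal constants. The better of \eqref{eq:tcv} and Algorithm~\ref{alg:median} turns out to be rate-optimal for every budget.

\begin{theorem}\label{thm:rate}
For all $\eps\in(0,1/4]$, $\delta\in[0,1]$ and $q\ge0$, the detection level under Assumption~\ref{ass:accuracy} satisfies
\[
\alpha_q\asymp\delta+\frac1N+\frac1{h(q+1/\eps)}.
\]
\end{theorem}

In this sense, all possible off-line fits together are worth about $1/\eps$ refits. At the smallest level that TCV+ can reach, the minimax power has an exact limit on both sides of the transition at $\eps K\asymp1$.

\begin{corollary}\label{cor:sharp}
Let $\delta=0$, $K\to\infty$, $\eps\to0$ and $q/K\to x\in[0,1]$, with $h\ge2$ arbitrary. Then
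\[
\beta_q(1/N)\longrightarrow
\begin{cases}
1, & \text{if } \eps K\to0,\\
x, & \text{if } \eps K\to\infty.
\end{cases}
\]
\end{corollary}

In the second case each individual fit is almost always right. Even so, a test that saves half of the refits of TCV+ loses half of its power in the worst case.

\section{Side information and prediction sets}\label{sec:extensions}

\subsection{Known cutoffs and labeled outliers}\label{sec:known}

Suppose now that the test is told $\tau$. Validity is still required for every algorithm and every announced value of $\tau$. As in \cite{liang2022}, the test may also receive finitely many labeled outliers. These are i.i.d.\ and independent of the other data, with law $Q$ under the alternative and an arbitrary law under the null. They may be added to any training set at no charge, and every query also returns their scores.

A known cutoff lets a test choose its refits selectively. Define
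\[
B_i=\{j\ne i:t_{ij}>\tau\},\qquad F_i=\{j\ne i:t_{ji}\le\tau\}.
\]
The set $B_i$ contains the points whose removal hides $X_i$, and $F_i$ contains those that look like outliers when $X_i$ is removed. Algorithm~\ref{alg:target} spends its refits only on $B_N$.

\begin{algorithm}[H]
\caption{Test with targeted refits}\label{alg:target}
\begin{algorithmic}[1]
\State \textbf{Input}: as in Algorithm~\ref{alg:median}, with a cutoff $\tau$, a number $b\ge0$, and integers $g,q\ge1$.
\State Stop without rejecting unless $\hat s_{-\{N\}}(X_N)\le\tau$, $|F_N|\le b$ and $|B_N|\le g$.
\State Place the elements of $B_N$ in distinct slots out of $g$, leaving the other slots empty.
\State Draw $q$ slots uniformly with replacement. For each index $j$ drawn, train $\hat s_{-\{j\}}$.
\State \textbf{Output}: reject if $\hat s_{-\{j\}}(X_j)>\tau$ for every index $j$ drawn.
\end{algorithmic}
\end{algorithm}

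\begin{theorem}\label{thm:known}
Suppose the cutoff in Assumption~\ref{ass:accuracy} is known, $\eps\in(0,1/4]$, and any finite number of labeled outliers is available, possibly none. Then every $q$-refit test valid at level $\alpha$ has worst-case power at most $8\alpha h(q+1)/\eps$, and the detection level satisfies
\[
\alpha_q^{\mathrm{known}}\asymp\delta+\frac1N+\frac{\eps}{h(q+1)}.
\]
\end{theorem}

Thus, when $\delta=0$, order $\eps K$ targeted refits reach a level of order $1/N$. For small $\eps$ this improves on TCV+. For fixed $\eps$, order $K$ refits remain necessary, however many labeled outliers are available.

\subsection{Prediction sets for multi-class classification}

Liang, Sesia and Sun also apply TCV+ to classification with $C\ge2$ labels. They run it once for each candidate label, which takes $C(K-1)$ refits. We show that both factors in this cost are needed.

A query now trains on a subset of the labeled pairs. It may also include the pair $(X_N,y)$ for one chosen label $y$, in which case it is a refit. The answer consists of the scores of $(X_i,y')$ for all $i\in[N]$ and $y'\in[C]$. A procedure is valid if its prediction set covers $Y_N$ with probability at least $1-\alpha$, for every algorithm and all i.i.d.\ data.

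Call an algorithm and a distribution \emph{$\eps$-accurate} if two conditions hold, for some cutoff $\tau$ and every hold-out set $H$ with $1\le|H|\le h$. First, almost surely no point of $H$ has its true label flagged, whichever label is imputed for $X_N$ when $N\notin H$. Second, if $N\in H$, all wrong labels of $X_N$ are flagged with probability at least $1-\eps$. In that case TCV+ at level $1/N$ excludes each wrong label with probability at least $1-\eps$.

\begin{theorem}\label{thm:sets}
Let $\eps\in(0,1/4]$, and consider a valid procedure with at most $q$ refits. Let $x$ be the infimum, over $\eps$-accurate problems, of the expected fraction of wrong labels that it excludes. Then
\[
x\le\eps+5\sqrt{\frac{\alpha h}{\eps}\Big(1+\frac q{C-1}\Big)}.
\]
In particular, at $\alpha=1/N$, achieving $x\ge1/2$ requires $q\ge(C-1)(\eps K/400-1)$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

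TCV+ was introduced to remove a conservative correction from cross-validation. Our results show that its refits can be worth much more than a constant factor. They can lower the detection level by a factor of order $\eps K$ relative to every inductive black-box test. Substantial savings are possible when fits fail very rarely, or when they fail rarely and the score cutoff is known.

Three restrictions should be kept in mind. First, these are worst-case results for many folds and small levels. They do not argue against CV+ with five folds at level $0.1$. Second, they concern one test point and the maximum number of refits spent on it. They do not prevent sharing refits within a batch, or stopping early on clear inliers. Third, the tests train only on subsets of the observed data and evaluate the fits only at observed features.

Several questions remain. We do not know the limiting minimax power when $\eps K$ tends to a positive constant. With labeled outliers but an unknown cutoff, the detection level lies between the rates in Theorems~\ref{thm:rate} and~\ref{thm:known}, and we have not determined it for small $\eps$. It would also be useful to know whether standard one-class classifiers on sparse data come close to the behavior of \eqref{eq:hard}.

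\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}

\section{Mathematical proofs}\label{app:proofs}

\subsection{Limits on power}

We first show that the raw observations can be hidden from the test. Let $\mathcal B$ be an algorithm on a finite set $\mathcal V$, with data $V_1,\dots,V_N\in\mathcal V$. In a \emph{blind run}, the test is shown independent uniform variables in place of the data, while its queries are answered using $\mathcal B$ and the $V_i$. We regard these uniform variables as part of its seed.

\begin{lemma}\label{lem:blind}
Suppose a test is valid at level $\alpha$ and has worst-case power $\beta$. Then a blind run rejects with probability at most $\alpha$ if the $V_i$ are i.i.d. It rejects with probability at least $\beta$ under any triple $(\mathcal B,P,Q)$ on $\mathcal V$ that satisfies Assumption~\ref{ass:accuracy}.
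\end{lemma}

\begin{proof}
Draw independent uniform numbers $\nu(v,l)\in[0,1]$ for $v\in\mathcal V$ and $l\in[L]$. They are almost surely distinct. Let $\mathcal A_\nu$ decode $\nu(v,l)$ as $v$, decode every other number as a fixed element of $\mathcal V$, and apply $\mathcal B$. Put $X_i=\nu(V_i,l_i)$, with independent uniform $l_i\in[L]$.

For fixed $\nu$, this encoding preserves both the i.i.d.\ property and Assumption~\ref{ass:accuracy}. Hence the two bounds hold for the ordinary run with $\mathcal A_\nu$, and they still hold after averaging over $\nu$. Given the $V_i$ and distinct values of the $l_i$, the $X_i$ are independent and uniform, and the answers depend only on the $V_i$. The averaged run is thus within $N^2/L$ of the blind run in total variation. Let $L\to\infty$.
\end{proof}

The same proof applies with a known cutoff and labeled outliers, after replacing $N$ by the total sample size. It also applies to coverage and to the excluded fraction in Theorem~\ref{thm:sets}, where only the features are encoded and the training labels remain visible. All runs in this subsection are blind.

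The three examples share the following parameters. For $c\in(0,1]$, let
\[
z=e^{-c/h},\qquad \rho=1-z,\qquad M=\lfloor\eps z^{h-N}\rfloor+1 .
\]
Since $z/\rho=1/(e^{c/h}-1)$ and $z^{-h}=e^c$, we have
\begin{equation}\label{eq:params}
(M-1)z^{N-h}\le\eps,\qquad \frac z\rho\le\frac hc,\qquad \frac1{M\rho z^n}\le\frac{he^c}{c\eps}.
\end{equation}
Let $V$ be an $N\times M$ matrix of independent Bernoulli$(\rho)$ entries, with rows $V_i$. Let $E_a$ be the event that column $a$ equals $(0,\dots,0,1)^\top$, so that $\P{E_a}=\rho z^n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a valid $q$-refit test with worst-case power $\beta$. We may assume $\beta>\alpha$. Use the algorithm \eqref{eq:hard}.

\textbf{Step 1: A family of alternatives.} For $a\in[M]$, let $P_a$ be the law under which coordinates below $a$ equal $1$, coordinate $a$ equals $0$, and coordinates above $a$ are independent Bernoulli$(\rho)$. Define $Q_a$ in the same way, but with coordinate $a$ equal to $1$.

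Assumption~\ref{ass:accuracy} holds with $\tau=2a-1$ and no false alarms. Indeed, no coordinate below $a$ is missing from a nonempty training set, so inliers always score at least $2a$. If $N\in H$ and $|H|\le h$, the outlier scores $2a-1$ unless a coordinate above $a$ is missing. That has probability at most $(M-1)z^{N-h}\le\eps$.

Obtain $V^{(a)}$ from $V$ by replacing the columns below $a$ with ones and column $a$ with $(0,\dots,0,1)^\top$. This matrix has law $P_a^n\times Q_a$. Use the same seed in all runs, and let $R_a$ be the event that the run on $V^{(a)}$ rejects. Then $\P{R_a}\ge\beta$.

\textbf{Step 2: Removing uninformative samples.} Let $G_a$ be the event that every column above $a$ has a one in its first $n$ rows. Consider the matrix obtained from $V^{(a)}$ by filling column $a$ with ones. Its rows are i.i.d.\ from $Q_a$.

On $G_a^c$, this matrix gives the same answers as $V^{(a)}$. If $N\notin T$, some coordinate above $a$ is missing, so column $a$ is irrelevant. If $N\in T$, coordinate $a$ is missing in neither matrix. Validity gives $\P{R_a\cap G_a^c}\le\alpha$, and therefore
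\begin{equation}\label{eq:good}
\P{R_a\cap G_a}\ge\beta-\alpha.
\end{equation}

\textbf{Step 3: Coupling with the null.} Let $\mathcal F_a$ be generated by the seed and the columns of $V$ above $a$. It determines $G_a$ and the entire run on $V^{(a)}$. Let $T_1,\dots,T_r$, with $r\le q$, be the refits in that run that have size at least $N-h$. Let $D_a$ be the event that each column of $V$ below $a$ has a one in each of these sets.

On $E_a\cap D_a$, the runs on $V$ and $V^{(a)}$ coincide, by induction over the queries. Queries of size below $N-h$ have constant answers. For any other query with $N\notin T$, coordinate $a$ is missing in both matrices. The answer then depends only on columns $a,\dots,M$, which agree. For each $T_l$, no coordinate up to $a$ is missing in either matrix, so the answers agree again.

Given $\mathcal F_a$, columns $1,\dots,a$ of $V$ are still independent Bernoulli vectors. A column that vanishes on some $T_l$ is either entirely zero, or vanishes on that set without being entirely zero. The probability of this is at most
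\[
\kappa=z^N+q(z^{N-h}-z^N)=z^N\{1+q(e^c-1)\}.
\]
With the convention $0^0=1$, it follows that
\begin{equation}\label{eq:couple}
\P{E_a\cap D_a\mid\mathcal F_a}\ge\rho z^n(1-\kappa)_+^{a-1}.
\end{equation}

\textbf{Step 4: Summing over the alternatives.} The events $E_a\cap G_a$ are disjoint, because on each of them $a$ is the largest coordinate missing from the first $n$ rows. The rows of $V$ are i.i.d., so validity, \eqref{eq:good} and \eqref{eq:couple} give
\[
\alpha\ge\sum_{a=1}^M\P{R_a\cap G_a\cap E_a\cap D_a}
\ge(\beta-\alpha)\rho z^n\sum_{a=1}^M(1-\kappa)_+^{a-1}
\ge\frac{(\beta-\alpha)\rho z^n}{\kappa+1/M}.
\]
The last inequality is immediate if $\kappa\ge1$. Otherwise it follows from $(1-\kappa)^M\le1/(1+M\kappa)$. By \eqref{eq:params},
\[
\frac\beta\alpha\le1+\frac hc\Big\{1+q(e^c-1)+\frac{e^c}\eps\Big\}
\le h\Big(q+qc+\frac4{c\eps}\Big).
\]
Here we used $1\le h/c$, $e^c-1\le c+c^2$ and $2+e/\eps\le4/\eps$.

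If $q\eps\ge4$, take $c=2/\sqrt{q\eps}$, so that the last bracket equals $q+4\sqrt{q/\eps}$. Otherwise take $c=1$ and use $q\le2\sqrt{q/\eps}$. In both cases the bracket is at most $(\sqrt q+2/\sqrt\eps)^2$.
\end{proof}

\begin{proof}[Proof of the power bound in Theorem~\ref{thm:known}]
Take $c=1$ and $\tau=0$, and let $\beta$ be the worst-case power. For a set $\mathcal M\subseteq[M]$ of \emph{marked} coordinates, define an algorithm as follows. If exactly one coordinate $a$ is missing from the training set and $a\in\mathcal M$, it returns $\hat s(v)=1-v_a$. Otherwise it returns $\hat s\equiv1$. In all runs, the labeled outliers equal the all-ones vector.

In alternative $a$, let $\mathcal M=\{a\}$ and let the test point be the all-ones vector. The inliers are $V_1,\dots,V_n$ with coordinate $a$ set to zero. Inliers are never flagged, and the miss rate is at most $\eps$ by \eqref{eq:params}.

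Let $R_a$ be the event that this run rejects. Now let $G_a$ be the event that every column other than $a$ has a one in its first $n$ rows. On $G_a^c$ all answers equal $1$, as they do for null data with $\mathcal M=\emptyset$. Hence $\P{R_a\cap G_a}\ge\beta-\alpha$.

For the null run, use the data $V$ and mark each coordinate independently with probability $\pi=1/(q+1)$. On $E_a\cap\{a\in\mathcal M\}$, every query without the test point has the same answer as in alternative $a$. Every refit in alternative $a$ returns $\hat s\equiv1$. The same refit does so under the null, unless its only missing coordinate is marked, and that coordinate cannot be $a$.

Given $V$ and the seed, the refits of the run in alternative $a$ thus determine at most $q$ coordinates other than $a$. On $E_a$, the two runs agree if these are unmarked and $a$ is marked. This has probability at least $\pi(1-\pi)^q\ge1/\{e(q+1)\}$. The event $E_a$ is independent of $(R_a,G_a)$, and the events $E_a\cap G_a$ are disjoint. Averaging the validity condition over $\mathcal M$ gives
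\[
\alpha\ge\frac{M\rho z^n(\beta-\alpha)}{e(q+1)}.
\]
By \eqref{eq:params}, $\beta\le\alpha+e^2\alpha h(q+1)/\eps\le8\alpha h(q+1)/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Take $c=1$ and $\tau=0$, put $\bar q=q/(C-1)$, and assume $x>\eps$. The feature of a point encodes $(y,d,v,w)$, where $y$ is its true label, $d\ne y$ is a decoy label, and $v,w\in\{0,1\}^M$. In a training set, the point contributes $v$ if it is labeled $y$, contributes $w$ if it is labeled $d$, and contributes the all-ones vector otherwise.

The algorithm returns $\hat s\equiv1$ unless exactly one coordinate $a$ is missing from the contributed vectors and $a\in\mathcal M$. In that case, at a point $(y,d,v,w)$, it predicts $y$ if $v_a=0$ and $d$ if $v_a=1$. The predicted label scores $1$ and all others score $0$.

In problem $a$, let $\mathcal M=\{a\}$ and let $(y,d)$ be a uniform pair of distinct labels. Let $w$ be the all-ones vector, let $v_a=0$, and let the other coordinates of $v$ be independent Bernoulli$(\rho)$. This problem is $\eps$-accurate by \eqref{eq:params}, and the decoy labels do not affect any answer.

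In the comparison problem, mark each coordinate independently with probability $\pi$. The data are $(Y_i,D_i,V_i,W_i)$, with independent uniform pairs of distinct labels and an independent copy $W$ of $V$.

From these data construct a sample from problem $a$. Give the labeled points the labels $Y_i$ and vectors $V_i$. Give the test point the label $D_N$ and vector $W_N$. Then set coordinate $a$ to zero in all these vectors. Let $\hat{\mathcal C}_a$ be the output of the run on this sample, and let $q_{a,y}$ be its number of refits with label $y$. Define $G_a$ as in the preceding proof, so that $\P{G_a^c}\le\eps$.

The event $E_a'=E_a\cap\{W_{N,a}=0\}$ has probability $\rho z^N$ and is independent of this sample, the seed and $Y_N$. Given the sample and the seed, $Y_N$ is uniform on the wrong labels $[C]\setminus\{D_N\}$.

On $E_a'\cap\{a\in\mathcal M\}$, the two problems give the same answers to all off-line queries and to all refits with label $D_N$. Indeed, the missing coordinates agree, and any nonconstant fit predicts $Y_i$ for $i\le n$ and $D_N$ for the test point. Refits with labels outside $\{Y_N,D_N\}$ are constant in both problems. A refit with label $Y_N$ is constant in problem $a$. It is also constant in the comparison problem, unless its only missing coordinate is a marked coordinate other than $a$.

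Thus, on $E_a'$ and conditional on everything except $\mathcal M$, the runs agree with probability at least $\pi(1-\pi q_{a,Y_N})$. The events $E_a'\cap G_a$ are disjoint and $\E{q_{a,Y_N}}\le\bar q$. Coverage in the comparison problem therefore implies
\[
\alpha\ge\rho z^N\pi\sum_{a=1}^M\Big(\P{Y_N\notin\hat{\mathcal C}_a}-\eps-\pi\bar q\Big)
\ge M\rho z^N\pi(x-\eps-\pi\bar q).
\]
Since $\rho\ge1/(h+1)\ge2/(3h)$, we have $M\rho z^N\ge\eps\rho/e\ge2\eps/(3eh)$. Choosing $\pi=(x-\eps)/\{2(1+\bar q)\}$ gives $(x-\eps)^2\le6e\,\alpha h(1+\bar q)/\eps$. The first claim follows because $6e<25$. The second follows from $\alpha h=1/K$ and $x-\eps\ge1/4$.
\end{proof}

\subsection{Validity and power of the procedures}

\begin{proof}[Proof of Proposition~\ref{prop:tcv}]
Define \eqref{eq:tcv} for each $i\in I$ in place of $N$. Permutations that map folds to folds act transitively on $I$, so these p-values have the same law under exchangeability. For any scores, the sorted counts in their numerators are at least $0,1,\dots,kh-1$, respectively. Averaging over $U$, the expected number of p-values at most $\alpha$ is therefore at most $\alpha kh$. This proves validity.

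Under Assumption~\ref{ass:accuracy}, $v_N\le\tau$ with probability at least $1-\eps$. On that event, the count in \eqref{eq:tcv} is at most the number of inliers with $v_j\le\tau$, whose mean is at most $\delta kh$. Markov's inequality gives the first power bound. If $\delta=0$, the count vanishes almost surely on that event, which gives the second.
\end{proof}

\begin{lemma}\label{lem:median}
Under Assumption~\ref{ass:accuracy}, $\E{|F_N|}\le2\delta N$. Further, there is an event $\Omega$ with $\P{\Omega^c}\le32\eps$ and $\E{|B_N|\mathbf 1_\Omega}\le64\eps K+1/N$.
\end{lemma}

\begin{proof}
Condition first on the weights. If $j\in F_N$, the sets containing $j$ and $N$ have positive total weight, and more than half of it belongs to fits that flag $X_j$. By Markov's inequality this has probability at most $2\delta$.

Now condition on the data instead. Let $\hat\eps$ be the fraction of size-$h$ sets containing $N$ whose fits miss the outlier. Let $\hat\eps_j$ be the same fraction among the sets that also contain $j$. Define $\Omega=\{\hat\eps\le1/32\}$ and $J=\{j\in[n]:\hat\eps_j>1/4\}$. As $\E{\hat\eps}\le\eps$, we have $\P{\Omega^c}\le32\eps$.

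Draw $H$ uniformly among the size-$h$ sets containing $N$, and put $Z=|H\cap J|$. This is hypergeometric, with mean $\mu=|J|(h-1)/n$ and second moment at most $\mu+\mu^2$. By Cauchy--Schwarz,
\[
\frac\mu4\le\frac{h-1}n\sum_{j\in J}\hat\eps_j
=\mathbb E_H\big[Z\,\mathbf 1[\hat s_{-H}(X_N)>\tau]\big]
\le\sqrt{\hat\eps(\mu+\mu^2)}.
\]
On $\Omega$ this implies $\mu\le32\hat\eps$. Since $n/(h-1)\le2K$, we obtain $|J|\le64K\hat\eps$ on $\Omega$.

For $j\notin J$, let $Z_0$ and $Z_1$ be the total weights of the sets containing $j$ and $N$ whose fits miss and flag the outlier, respectively. They are independent Poisson variables with means at most $\lambda/4$ and at least $3\lambda/4$. Hence, given the data,
\[
\P{j\in B_N}=\P{Z_0\ge Z_1}\le\E{3^{(Z_0-Z_1)/2}}\le e^{-\lambda(1-\sqrt3/2)}\le N^{-2}.
\]
Summing over $j\notin J$ and averaging over the data completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:median}]
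The expected total weight of the sets containing $N$ is $\lambda n/(h-1)\le32K\log N$, which bounds the expected number of fits.

Let $L_i=|\{j\ne i:t_{ji}\le t_{ij}\}|$ and $S=\{i:2L_i+1\le\alpha N\}$. Each pair $\{i,j\}$ contributes to $L_i$ or to $L_j$. As in \cite{barber2021}, it follows that
\[
\binom{|S|}2\le\sum_{i\in S}L_i\le|S|\,\frac{\alpha N-1}2,
\]
so $|S|\le\alpha N$. If the data are exchangeable, so are the $L_i$, because the weights are i.i.d. Thus $\P{N\in S}\le\alpha$.

If $j\notin B_N\cup F_N$, then $t_{Nj}\le\tau<t_{jN}$. Hence $L_N\le|B_N|+|F_N|$, and Lemma~\ref{lem:median} gives $\E{\hat u\mathbf 1_\Omega}\le4\delta+2/N+128\eps/h$. When $\delta=0$, it also gives $\E{L_N\mathbf 1_\Omega}\le64\eps K+1/N$. Markov's inequality yields both power bounds.
\end{proof}

\begin{lemma}\label{lem:target}
For exchangeable data, Algorithm~\ref{alg:target} rejects with probability at most $(1+4b+g/q)/N$. Under Assumption~\ref{ass:accuracy}, with $b=16\delta N$ and $g=\lceil8(64\eps K+1+q\delta N)\rceil$, its power is at least $3/4-33\eps$.
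\end{lemma}

\begin{proof}
Fix the data and the weights, and imagine running the test with each index as the test point. Let $S$ be the set of indices that pass the screening in line 2, and put $s=|S|$. By exchangeability, it suffices to bound the expected number of rejections by $1+4b+g/q$. This is clear if $s\le1$, so assume $s\ge2$.

For $i\in S$, put $m_i=|B_i\cap S|$. For distinct $i$ and $j$, we have $j\notin B_i$ exactly when $i\in F_j$. Therefore
\[
\sum_{i\in S}(s-1-m_i)=\sum_{j\in S}|F_j\cap S|\le sb.
\]
So at most $2sb/(s-1)\le4b$ indices in $S$ have $m_i<(s-1)/2$. Drawing any element of $S$ prevents rejection. Each remaining index is thus rejected with probability at most $(1-m_i/g)^q\le e^{-q(s-1)/(2g)}$. The expected number of rejections is at most
\[
4b+1+(s-1)e^{-q(s-1)/(2g)}\le4b+1+g/q.
\]

We now turn to power. The fit $\hat s_{-\{N\}}$ misses the outlier, or $\Omega$ fails, with probability at most $33\eps$. By Lemma~\ref{lem:median}, $\P{|F_N|>b}\le1/8$ and $\P{\{|B_N|>g\}\cap\Omega}\le(64\eps K+1)/g$. Given the data and the weights, each inlier is drawn with probability at most $q/g$. So the probability of drawing some $j$ with $\hat s_{-\{j\}}(X_j)\le\tau$ is at most $q\delta N/g$. The last two bounds sum to at most $1/8$.
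\end{proof}

\subsection{Minimax detection levels}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Theorem~\ref{thm:main} and the inequality $(\sqrt q+2/\sqrt\eps)^2\le5(q+1/\eps)$ give $\alpha_q\ge1/\{10h(q+1/\eps)\}$.

For the other two terms, use the algorithm that always returns $\hat s(x)=x$. If $\delta>0$, take $\tau=\delta$, with $P$ uniform on $[0,1]$ and $Q$ uniform on $[0,\delta]$. The alternative has density at most $1/\delta$ relative to $P^N$, so the power is at most $\alpha/\delta$. Next take $\tau=0$, and let $P$ and $Q$ be point masses at $1$ and $0$. The resulting sample occurs with probability at least $1/(eN)$ under i.i.d.\ Bernoulli$(1-1/N)$ data, so the power is at most $eN\alpha$. Hence $\alpha_q\ge\max\{\delta/2,\,1/(2eN)\}$.

For the upper bound, Proposition~\ref{prop:tcv} with $k=\min\{q+1,K\}$ gives
\begin{equation}\label{eq:up1}
\alpha_q\le4\Big(\delta+\frac1N+\frac1{h(q+1)}\Big).
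\end{equation}
If $\eps\le1/128$, Proposition~\ref{prop:median} gives
\begin{equation}\label{eq:up2}
\alpha_q\le4\Big(4\delta+\frac2N+\frac{128\eps}h\Big).
\end{equation}
Both bounds hold trivially when their right sides exceed one. If $\eps>1/128$, then \eqref{eq:up2} follows from \eqref{eq:up1}. It remains to note that $\min\{1/(q+1),\eps\}\le2/(q+1/\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
If $\eps K\to0$, apply the last statement of Proposition~\ref{prop:median}. If $\eps K\to\infty$, Proposition~\ref{prop:tcv} and Theorem~\ref{thm:main} give
\[
(1-\eps)\min\Big\{1,\frac{q+1}K\Big\}\le\beta_q(1/N)\le\Big(\sqrt{\frac qK}+\frac2{\sqrt{\eps K}}\Big)^2,
\]
and both sides tend to $x$.
\end{proof}

\begin{proof}[Proof of the rate in Theorem~\ref{thm:known}]
The power bound gives $\alpha_q^{\mathrm{known}}\ge\eps/\{16h(q+1)\}$. The two examples with $\hat s(x)=x$ in the proof of Theorem~\ref{thm:rate} still apply, if we announce the same cutoff under the null and draw the labeled outliers from the same $Q$. They supply the terms $\delta$ and $1/N$.

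If $q=0$ or $\eps>1/132$, the upper bound follows from Theorem~\ref{thm:rate}. Otherwise, by Lemma~\ref{lem:target}, Algorithm~\ref{alg:target} has power at least $1/2$ and is valid at level
\[
\frac{1+4b+g/q}N\le72\delta+\frac{10}N+\frac{512\eps}{hq}.
\]
Since $1/q\le2/(q+1)$, this is of the required order.
\end{proof}

\end{document}
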